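# Asymptotically Exact Limits of Regressor Privacy in Distributed Learning With Public Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much a network must disclose about its regressors to learn a linear model when every message is overheard and no secret keys are available. Each of $K$ agents holds $n$ samples of a model with $L$ unknowns and Gaussian noise of known variance. The regressor matrices are i.i.d., light-tailed and in general position, and $K$ grows with $n$ and $L$ fixed. Leakage is the mutual information between all regressors and all messages. Over all interactive protocols with mean-square deviation at most $V/K$, the least leakage has a phase transition at an explicit threshold $V^\star$. Between the nonprivate limit and $V^\star$, it is linear in $K$, with a single-letter coefficient. Above $V^\star$, it equals $(L(L-n)/(2n)+o(1))\log K$ if $n<L$, and it stays bounded if $n\ge L$ and a mild integrability condition holds. The last two rates are attained by an LMS-type algorithm in which each agent speaks at most once. For white Gaussian regressors and $n<L$, sharing only $L'$ of the $L$ entries raises the threshold by a factor of at most $1+(n+1)/L'$ and preserves the leading term of the leakage. For white Gaussian regressors and sublinear leakage, we also find the best accuracy at every communication budget, up to an absolute constant.**

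***Index Terms*—Communication efficiency, distributed learning, information leakage, partial sharing, privacy.**

## I. Introduction

Agents that identify a common linear system often regard their input signals as confidential. Gogineni, Moradi, Venkategowda and Werner [1] posed the problem of protecting these regressors while keeping communication low and accuracy high. Their algorithms combine partial sharing [2] with zero-sum noise injection [3] and state decomposition [4]. Their privacy analysis treats the intermediate estimates as a proxy for the regressors and considers an adversary that hears one neighborhood. They defer the case of a fully informed eavesdropper to future work [1, Remark 3]. They also observe tradeoffs among accuracy, privacy and communication, which raises the question of which tradeoffs every algorithm must face.

Local differential privacy protects regressors and responses together, at a variance that diverges as the privacy parameter vanishes [5]. Its minimax rates for regression are studied in [6], and its sharp asymptotic constants in [7]. A sharp Cramér–Rao bound for private *responses* and known regressors is given in [8]. In [9], the information that a randomly compressed data set carries about its regressors is bounded per entry. Releasing a variable that is independent of a protected attribute is studied as perfect privacy [10] and as fair regression [11]. To our knowledge, the least regressor leakage of interactive learning has not been determined.

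This paper determines it for large networks, under the assumptions of Section II. Let $\mathcal L_K(V)$ be the least total leakage at mean-square deviation (MSD) $V/K$, and let $V_0/K$ be the optimal nonprivate MSD. We identify a threshold $V^\star\ge V_0$ and a function $\ell$ such that

$$
\mathcal L_K(V)=\begin{cases}
(\ell(V)+o(1))\,K,\quad \ell(V)>0, & V_0<V<V^\star,\\[2pt]
\left(\dfrac{L(L-n)}{2n}+o(1)\right)\log K, & V>V^\star,\ n<L,\\[6pt]
O(1), & V>V^\star,\ n\ge L.
\end{cases}
$$

The last line needs the additional assumption A3. Thus a constant factor in accuracy reduces the leakage of the entire network from linear to at most logarithmic, even if all other agents collude against each agent. The logarithm is unavoidable when agents hold fewer samples than unknowns. In that case, each nat learned about the parameter asymptotically costs $L/n-1$ nats about the regressors.

Several ingredients are borrowed. Adding noise to match Gaussian experiments is classical [12]. The linear lower bound follows the Fisher-information method of [13], [14], and its matching protocol uses a pilot estimate as in [7]. The main new steps are the identification of $V^\star$ and an inequality between learning and leakage that holds for fully interactive protocols (Lemma 3).

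Section II formulates the problem, and Section III presents the algorithm. Section IV analyzes its performance. Section V proves the lower bounds and treats communication. Section VI gives numerical examples, and Section VII concludes.

*Mathematical notation:* Vectors and matrices are bold. The symbols $\|\cdot\|$, $\|\cdot\|_*$, $(\cdot)^+$ and $\preceq$ denote the Euclidean or spectral norm, the nuclear norm, the pseudoinverse and the semidefinite order. We write $s_{\min}(\mathbf X)$ for the $\min\{n,L\}$th singular value. The polar factor of a matrix is obtained by replacing its nonzero singular values by one. The trace of the inverse of a singular matrix is $+\infty$. Logarithms are natural. Implied constants never depend on $K$ or on the unknown parameter, except that $K$ is fixed in Proposition 1.

## II. Background and Problem Formulation

Agent $k\in\{1,\dots,K\}$ holds a regressor matrix $\mathbf X_k\in\mathbb R^{n\times L}$ and the responses

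$$\mathbf y_k=\mathbf X_k\mathbf w+\boldsymbol\nu_k,\qquad \|\mathbf w\|\le1. \tag{1}$$

We use the following assumptions.

**A1:** The $\mathbf X_k$ are independent copies of a matrix $\mathbf X$ with known law, and $\mathrm E\,e^{c\|\mathbf X\|}<\infty$ for some $c>0$. The $\boldsymbol\nu_k\sim\mathcal N(\mathbf 0,\mathbf I_n)$ are independent of each other and of the regressors. Any known noise variance reduces to this case by scaling.

**A2:** For each fixed subspace $\mathcal V\subseteq\mathbb R^L$, $\dim(\mathbf X\mathcal V)=\min\{n,\dim\mathcal V\}$ almost surely.

**A3** (used only for bounded leakage when $n\ge L$)**:** $\mathrm E\max\{0,-\log s_{\min}(\mathbf X)\}<\infty$.

The rows of $\mathbf X$ may be dependent. A2 holds whenever $\mathbf X$ has a density. It also holds for the delay line $[\mathbf X]_{ij}=x_{i-j}$ of [1] if the input samples have a joint density. Indeed, the relevant minors are polynomials in the samples, and a Vandermonde factorization shows that one of them is nonzero when $x_t$ is a sum of $\min\{n,\dim\mathcal V\}$ suitable exponentials. For nondegenerate Gaussian inputs, A3 holds as well, since a nonzero polynomial of Gaussian variables has an integrable logarithm.

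### A. Protocols and Privacy Metric

A protocol starts with public randomness $Z_0$ and runs for an arbitrary finite number $T$ of steps. The history $\Pi_{t-1}=(Z_0,\dots,Z_{t-1})$ determines a speaker $k_t$, who draws a message $Z_t$ from a kernel depending on its own data and on $\Pi_{t-1}$. Messages take values in standard Borel spaces, and agents may speak repeatedly. Persistent private randomness is covered, because an agent can resample it given its data and the history. The estimate $\hat{\mathbf w}$ is a function of $\Pi=\Pi_T$. Define

$$\mathcal D=\sup_{\mathbf w}\mathrm E_{\mathbf w}\|\hat{\mathbf w}-\mathbf w\|^2,\qquad \mathcal L=\sup_{\mathbf w}I_{\mathbf w}(\mathbf X_{1:K};\Pi), \tag{2}$$

and let $\mathcal L_K(V)$ be the infimum of $\mathcal L$ subject to $\mathcal D\le V/K$.

The adversary therefore knows the protocol, all messages and $\mathbf w$ itself. Only the regressors are protected, and the observation noise is part of their protection. For white Gaussian regressors, (2) controls a mean-square privacy metric like that of [1]. The inequality

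$$D(\mu\,\|\,\mathcal N(\mathbf 0,\mathbf I))\ge\tfrac12\|\text{mean of }\mu\|^2 \tag{3}$$

shows that the adversary's mean squared error, summed over all $KnL$ regressor entries, is at least $KnL-2\mathcal L$.

**Lemma 1:** Let $\Lambda_k(\mathbf w)$ be the likelihood ratio of the data of agent $k$ relative to $\mathbf w=\mathbf 0$. For each $\mathbf w$, the agents' data are independent given $\Pi_t$, and

$$I_{\mathbf w}(\mathbf X_{1:K};\Pi)=\sum_kI_{\mathbf w}(\mathbf X_k;\Pi)=\sum_k I_{\mathbf w}\big(\mathbf X_k;\Pi,(\mathbf X_l,\mathbf y_l)_{l\ne k}\big).$$

The likelihood ratio of $\Pi_t$ is $\prod_kG_{k,t}(\mathbf w)$, where $G_{k,t}(\mathbf w)=\mathrm E_{\mathbf 0}[\Lambda_k(\mathbf w)\mid\Pi_t]$. Only the factor with $k=k_t$ changes at step $t$.

*Proof:* Conditioning a product law on a message changes only the speaker's factor, so independence follows by induction. The information identities follow from this independence and the additivity of divergence. The data and transcript together have likelihood ratio $\prod_k\Lambda_k(\mathbf w)$. Taking its conditional expectation given $\Pi_t$ proves the rest. ∎

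Thus $\mathcal L$ also bounds the leakage to any coalition of honest-but-curious agents about the remaining agents.

### B. Benchmarks

Let $\mathbf R=\mathrm E[\mathbf X^{\mathsf T}\mathbf X]$, which is invertible by A2, and put $V_0=\operatorname{tr}\mathbf R^{-1}$. The threshold is

$$V^\star=\inf\Big\{\operatorname{tr}(\mathbf H^{\mathsf T}\mathbf H)^{-1}:\ \mathbf H=\mathrm E[\mathbf C(\mathbf X)\mathbf X],\ \ \mathbf C(\cdot)\in\mathbb R^{L\times n},\ \|\mathbf C(\cdot)\|\le1\Big\}. \tag{4}$$

It is finite, as the choice $\mathbf C=\mathbf X^{\mathsf T}/\|\mathbf X\|$ shows. For a random variable $Z$ jointly distributed with one pair $(\mathbf X,\boldsymbol\nu)$, define

$$\mathbf m=\mathrm E[\mathbf X^{\mathsf T}\boldsymbol\nu\mid Z],\qquad \mathbf J_Z=\mathrm E[\mathbf m\mathbf m^{\mathsf T}],\qquad \ell(V)=\inf\{I(\mathbf X;Z):\operatorname{tr}\mathbf J_Z^{-1}\le V\}. \tag{5}$$

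We always have $\mathbf J_Z\preceq\mathbf R$. Fine quantization of $\mathbf X^{\mathsf T}\boldsymbol\nu$ shows that $\ell$ is finite on $(V_0,\infty)$. Time sharing shows that it is convex, hence continuous there.

### C. Two Known Results

*Isotropic position* [15, Theorems 1 and 2]. Let $\mathcal U$ be a random $n$-dimensional subspace of $\mathbb R^L$, with $n<L$. Suppose $\mathrm E\dim(\mathcal U\cap\mathcal V)<(n/L)\dim\mathcal V$ for every proper nonzero subspace $\mathcal V$. Then, after some invertible linear map, the orthogonal projector onto $\mathcal U$ has mean $(n/L)\mathbf I$.

For the row space of $\mathbf X$, A2 gives $\dim(\mathcal U\cap\mathcal V)=\max\{0,n+\dim\mathcal V-L\}$, so the condition holds. Hence there is an invertible $\mathbf F$ such that

$$\mathbf P=(\mathbf X\mathbf F)^+\mathbf X\mathbf F\quad\text{satisfies}\quad \mathrm E\,\mathbf P=\mathbf I/\beta,\qquad \beta=L/\min\{n,L\}. \tag{6}$$

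For $n\ge L$, we take $\mathbf F=\mathbf I$.

*Geometric Brascamp–Lieb inequality* [16], in entropy form [17]. Let finitely many matrices $\mathbf O_i$ with orthonormal rows satisfy $\sum_ic_i\mathbf O_i^{\mathsf T}\mathbf O_i=\mathbf I$, with $c_i>0$. Then every random vector $\mathbf u$ with bounded density and bounded support satisfies

$$h(\mathbf u)\le\sum_ic_i\,h(\mathbf O_i\mathbf u). \tag{7}$$

## III. Noise-Completion Distributed Learning

An LMS update reveals its regressor through the covariance of its noise, even when the current estimate is exact. The proposed algorithm adds just enough noise to make this covariance the identity.

A *design* consists of a public random index $\theta$ from a finite set and matrices $\mathbf C_\theta(\mathbf X)\in\mathbb R^{L'\times n}$ of norm at most one. Put

$$\mathbf H_\theta=\mathrm E[\mathbf C_\theta(\mathbf X)\mathbf X\mid\theta],\qquad \mathbf J=\mathrm E[\mathbf H_\theta^{\mathsf T}\mathbf H_\theta].$$

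We require $\mathbf J$ to be invertible. Every agent has its own independent index $\theta_k$.

> **Algorithm 1: Noise-Completion Distributed Learning**
>
> **Initialize** the public estimate $\mathbf v=\mathbf 0$.
>
> **For each round**, fix a design, a step size $\gamma\in(0,1]$ and $b$ agents that have not yet spoken.
>
> *Local update:* Each of these agents sets $\mathbf C=\mathbf C_{\theta_k}(\mathbf X_k)$, privately draws $\boldsymbol\xi_k\sim\mathcal N(\mathbf 0,\mathbf I_{L'})$ and shares
> $$\mathbf z_k=\mathbf C(\mathbf y_k-\mathbf X_k\mathbf v)+(\mathbf I-\mathbf C\mathbf C^{\mathsf T})^{1/2}\boldsymbol\xi_k .$$
> *Aggregation:* $\mathbf v\leftarrow\mathbf v+\dfrac{\gamma}{b}\sum_k\mathbf J^{-1}\mathbf H_{\theta_k}^{\mathsf T}\mathbf z_k$.
>
> **Output** $\hat{\mathbf w}=\mathbf v$.

Write $\boldsymbol\delta=\mathbf w-\mathbf v$. Given the past, $\theta_k$ and $\mathbf X_k$,

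$$\mathbf z_k\sim\mathcal N(\mathbf C\mathbf X_k\boldsymbol\delta,\ \mathbf I). \tag{8}$$

The regressor now enters only through the estimation error. Three constants summarize a design:

$$U=\operatorname{tr}\mathbf J^{-1},\qquad \lambda=\sup_{\|\boldsymbol\delta\|=1}\mathrm E\|(\mathbf C_\theta\mathbf X-\mathbf H_\theta)\boldsymbol\delta\|^2,\qquad \kappa=\sup_{\|\boldsymbol\delta\|=1}\mathrm E\|\mathbf J^{-1}\mathbf H_\theta^{\mathsf T}\mathbf C_\theta\mathbf X\boldsymbol\delta\|^2 .$$

By (4), designs with $L'=L$ bring $U$ arbitrarily close to $V^\star$. Such a design will be used in the last round only.

The earlier rounds use a one-entry design. Work with the regressor $\tilde{\mathbf X}=\mathbf X\mathbf F$ and the parameter $\tilde{\mathbf w}=\mathbf F^{-1}\mathbf w$. For small $\tau>0$, let $\theta$ be uniform on $\{1,\dots,L\}$, let $\mathbf e_\theta$ be the corresponding coordinate vector, and set

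$$\mathbf C_\theta=\tau\,\mathbf e_\theta^{\mathsf T}\tilde{\mathbf X}^+\,1\{s_{\min}(\tilde{\mathbf X})\ge\tau\}.$$

With $\mathbf M=\mathrm E[\mathbf P\,1\{s_{\min}(\tilde{\mathbf X})\ge\tau\}]$, we have $\mathbf H_\theta=\tau\mathbf e_\theta^{\mathsf T}\mathbf M$ and $\mathbf J=\tau^2\mathbf M^2/L$. Therefore

$$U=\frac{L\operatorname{tr}\mathbf M^{-2}}{\tau^2},\qquad \lambda=\frac{\tau^2\|\mathbf M-\mathbf M^2\|}{L},\qquad \kappa\le L\|\mathbf M^{-1}\|^2. \tag{9}$$

As $\tau\to0$, (6) gives $\mathbf M\to\mathbf I/\beta$, and so

$$\lambda U\to L(\beta-1). \tag{10}$$

*Communication Savings:* Each agent originates at most one message. Aggregation needs only a sum, which any connected network can compute. Relayed values are functions of $\Pi$ and add no leakage. Our communication counts refer to the originated messages.

## IV. Learning Performance Analysis

**Lemma 2:** Suppose $\mathrm E\|\boldsymbol\delta\|^2\le D$ before a round. After the round,

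$$\mathrm E\|\boldsymbol\delta\|^2\le(1-\gamma)^2D+\gamma^2(U+\kappa D)/b,$$

and the round adds at most $b\lambda D/2$ to the leakage.

*Proof:* Given $\mathbf v$, the vectors $\mathbf J^{-1}\mathbf H_{\theta_k}^{\mathsf T}\mathbf z_k$ are independent. By (8), they have mean $\boldsymbol\delta$ and second moment at most $U+\kappa\|\boldsymbol\delta\|^2$. This proves the first claim.

Since every speaker is new, the chain rule writes the leakage as the sum of the terms $I_{\mathbf w}(\mathbf X_k;\mathbf z_k\mid\text{past})$. Each term is at most the mean divergence of (8) from $\mathcal N(\mathbf H_{\theta_k}\boldsymbol\delta,\mathbf I)$, which is at most $\lambda D/2$. ∎

**Theorem 1:** Let A1 and A2 hold, and suppose some design with $L'$ entries has $U<V$. Such a design exists with $L'=L$ for every $V>V^\star$. For every $\eta>0$ and all large $K$, Algorithm 1 achieves $\mathcal D\le V/K$ in $O(\log K)$ rounds, with at most $L'$ entries per agent, and

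$$\mathcal L\le\Big(\frac{L(L-n)}{2n}+\eta\Big)\log K\quad\text{if }n<L.$$

If $n\ge L$ and A3 holds, the same is true with $\mathcal L=O(1)$.

*Proof:* Choose $\epsilon>0$ with $U<(1-\epsilon)V$. It suffices to reach $\mathrm E\|\boldsymbol\delta\|^2=O(1/K)$ using at most $\epsilon K$ agents and the stated leakage. A last round with the given design, $\gamma=1$ and all remaining agents then gives $\mathcal D\le V/K$. By Lemma 2, it adds only $O(1)$ leakage.

In the rest of the proof, $U,\lambda,\kappa$ refer to (9), errors are measured in the coordinates $\tilde{\mathbf w}$, and $Q$ is a large constant.

*Case $n<L$.* Fix small $\tau$ and $\gamma$. In round $j=0,1,\dots$, use

$$D_j=(1-\gamma)^j\|\mathbf F^{-1}\|^2,\qquad b_j=\Big\lceil\frac{\gamma(U+\kappa D_j)}{(1-\gamma)D_j}\Big\rceil .$$

By Lemma 2, the MSD before round $j$ is at most $D_j$. Stop at the first $j_0$ with $D_{j_0}\le Q/K$, so that $j_0\le\gamma^{-1}\log K+O(1)$. Summing geometric series, the number of agents used satisfies

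$$\sum_{j<j_0}b_j\le\frac{UK}{(1-\gamma)Q}+O(\log K)\le\epsilon K$$

for large $Q$. The leakage is at most

$$\sum_{j<j_0}\frac{\lambda b_jD_j}{2}\le\frac{j_0\gamma\lambda U}{2(1-\gamma)}+O\Big(\sum_jD_j\Big)\le\frac{\lambda U}{2(1-\gamma)}\log K+O(1).$$

By (10), the coefficient tends to $L(L-n)/(2n)$ as $\tau,\gamma\to0$.

*Case $n\ge L$.* Here $\mathbf M=p\mathbf I$ with $p=\Pr\{s_{\min}(\mathbf X)\ge\tau\}$. Choose $\tau_0\le1/4$ for which $p\ge1/2$, and put $\tau_j=2^{-j}\tau_0$. By (9), the corresponding constants satisfy

$$U_j\le\frac{4L^24^j}{\tau_0^2},\qquad \kappa_j\le4L,\qquad \lambda_j\le1,\qquad \lambda_jU_j\le2L\Pr\{s_{\min}(\mathbf X)<\tau_j\}.$$

Let $D_j=16^jQ/K$, and let $j_0$ be the least index with $D_{j_0}\ge1$. Run the rounds $j=j_0-1,\dots,0$ with $\gamma=1$, threshold $\tau_j$ and $b_j=\lceil U_j/D_j\rceil+64L$. By Lemma 2, round $j$ reduces the MSD bound from $D_{j+1}$ to $D_j$. The number of agents used is $O(K/Q)+O(\log K)\le\epsilon K$. The leakage is at most

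$$8\sum_j\lambda_jU_j+O\Big(\sum_{j\le j_0}D_j\Big).$$

The first sum is bounded by A3, and the second is bounded because it is geometric and $D_{j_0}<16$. ∎

The same mechanism applies to a fixed network with long data records.

**Proposition 1:** Fix $K$ and let $n\to\infty$ in (1). Let the regressors be independent across agents, with possibly different laws. Suppose there are known $\mathbf R_k\succ0$ such that $\Pr\{\|\mathbf X_k^{\mathsf T}\mathbf X_k/n-\mathbf R_k\|>\eta\}=o(1/n)$ for every $\eta>0$. Then one round achieves

$$\mathcal L\to0,\qquad \mathcal D\le(1+o(1))\operatorname{tr}\Big(\sum_kn\mathbf R_k\Big)^{-1},$$

which is asymptotically the centralized Cramér–Rao bound.

*Proof:* Put $\boldsymbol\Sigma_k=(1-\eta)n\mathbf R_k$, and let $\chi_k$ indicate the event $\mathbf X_k^{\mathsf T}\mathbf X_k\succeq\boldsymbol\Sigma_k$. The matrix $\mathbf C=\chi_k\boldsymbol\Sigma_k^{1/2}\mathbf X_k^+$ has norm at most one. With $\mathbf v=\mathbf 0$, (8) becomes $\mathcal N(\chi_k\boldsymbol\Sigma_k^{1/2}\mathbf w,\mathbf I)$. Hence $\mathcal L\le\sum_kH(\chi_k)\to0$.

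The estimate $(\sum_k\boldsymbol\Sigma_k)^{-1}\sum_k\boldsymbol\Sigma_k^{1/2}\mathbf z_k$ has MSD $\operatorname{tr}(\sum_k\boldsymbol\Sigma_k)^{-1}+o(1/n)$. Let $\eta\to0$ slowly. ∎

## V. Privacy Analysis

### A. The Threshold and the Linear Regime

**Theorem 2:** Let A1 and A2 hold. If $V<V_0$, no protocol achieves $\mathcal D\le V/K$ for large $K$. If $V>V_0$, then $\mathcal L_K(V)/K\to\ell(V)$, and $\ell(V)>0$ if and only if $V<V^\star$.

*Proof:* *Lower bound.* Give $\mathbf w$ the prior density $\pi\propto(1-\|\mathbf w\|^2)^2$ on the unit ball. Its Fisher information $\mathbf J_\pi$ is finite. We may project $\hat{\mathbf w}$ onto the ball. Integration by parts in $\mathbf w$ gives

$$\mathrm E\Big[(\hat{\mathbf w}-\mathbf w)\Big(\sum_k\mathbf X_k^{\mathsf T}\boldsymbol\nu_k+\nabla\log\pi(\mathbf w)\Big)^{\mathsf T}\Big]=\mathbf I .$$

In this identity, $\mathbf X_k^{\mathsf T}\boldsymbol\nu_k$ may be replaced by $\mathbf m_k=\mathrm E[\mathbf X_k^{\mathsf T}\boldsymbol\nu_k\mid\Pi,\mathbf w]$. Given $\mathbf w$, the $\mathbf m_k$ have mean zero and, by Lemma 1, are uncorrelated. The matrix Cauchy–Schwarz inequality gives the van Trees bound

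$$\mathcal D\ge\operatorname{tr}\Big(\sum_k\mathrm E[\mathbf m_k\mathbf m_k^{\mathsf T}]+\mathbf J_\pi\Big)^{-1}.$$

Choose an independent uniform index $k^*$, and set $(\mathbf X,\boldsymbol\nu)=(\mathbf X_{k^*},\boldsymbol\nu_{k^*})$ and $Z=(k^*,\mathbf w,\Pi)$. Then $\mathcal D\le V/K$ implies $\operatorname{tr}(\mathbf J_Z+\mathbf J_\pi/K)^{-1}\le V$. The matrix being inverted is therefore at least $\mathbf I/V$. Together with Lemma 1, this yields

$$\operatorname{tr}\mathbf J_Z^{-1}\le V+O(1/K),\qquad I(\mathbf X;Z)\le\mathcal L/K. \tag{11}$$

Since $\mathbf J_Z\preceq\mathbf R$, this excludes $V<V_0$. For $V>V_0$, continuity of $\ell$ gives $\liminf\mathcal L_K(V)/K\ge\ell(V)$.

*Upper bound.* Given $\eta>0$, choose $Z$ with $\operatorname{tr}\mathbf J_Z^{-1}<V$ and $I(\mathbf X;Z)\le\ell(V)+\eta$. Replacing $Z$ by a fine quantization of $\mathbf m$, we may assume that it takes finitely many values. Let $q(z\mid\mathbf X,\boldsymbol\nu)$ be its kernel.

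First run one round of Algorithm 1 with $\gamma=1$ and $b=\lceil K^{2/3}\rceil$. The error is an average of i.i.d. centered vectors with bounded fourth moments. Hence $\mathrm E\|\boldsymbol\delta\|^4=O(K^{-4/3})$, at leakage $O(K^{2/3})$.

Each remaining agent then sends a draw from $q(\cdot\mid\mathbf X_k,\mathbf y_k-\mathbf X_k\mathbf v)$. The probability of the symbol $z$ is $p_{\boldsymbol\delta}(z)=\mathrm E\,q(z\mid\mathbf X,\boldsymbol\nu+\mathbf X\boldsymbol\delta)$. Differentiating the Gaussian density shows that this function has bounded second derivatives, and that its gradient at zero is $p_{\mathbf 0}(z)\mathbf m(z)$. Thus $\mathbf m(Z)$ has mean $\mathbf J_Z\boldsymbol\delta+O(\|\boldsymbol\delta\|^2)$ and covariance $\mathbf J_Z+O(\|\boldsymbol\delta\|)$.

Adding the average of the vectors $\mathbf J_Z^{-1}\mathbf m(Z_k)$ to $\mathbf v$ gives MSD $(\operatorname{tr}\mathbf J_Z^{-1}+o(1))/K$. The leakage of one such message is a bounded continuous function of $\boldsymbol\delta$, equal to $I(\mathbf X;Z)$ at zero. So $\mathcal L\le(\ell(V)+\eta+o(1))K$.

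*The zero set of $\ell$.* For $\mathbf C$ as in (4), let $Z=\mathbf C\boldsymbol\nu+(\mathbf I-\mathbf C\mathbf C^{\mathsf T})^{1/2}\boldsymbol\xi$. This vector is standard normal and independent of $\mathbf X$. Its cross-covariance with $\mathbf X^{\mathsf T}\boldsymbol\nu$ is $\mathbf H$, so $\mathbf J_Z\succeq\mathbf H^{\mathsf T}\mathbf H$. Hence $\ell(V)=0$ for $V>V^\star$, and by continuity at $V^\star$ if $V^\star>V_0$.

Conversely, suppose $I(\mathbf X;Z_i)\to0$ and $\operatorname{tr}\mathbf J_{Z_i}^{-1}\le V$. Along a subsequence, $\mathbf J_{Z_i}\to\mathbf J_\infty$ with $\operatorname{tr}\mathbf J_\infty^{-1}\le V$. Define

$$\mathbf u_i=\mathbf J_{Z_i}^{-1/2}\,\mathrm E[\mathbf X^{\mathsf T}\boldsymbol\nu\mid Z_i],\qquad \mathbf C_i(\mathbf X)=\mathrm E[\mathbf u_i\boldsymbol\nu^{\mathsf T}\mid\mathbf X].$$

The $\mathbf u_i$ have identity covariance and uniformly bounded moments of each order. Also $\mathrm E[\mathbf C_i\mathbf X]=\mathbf J_{Z_i}^{1/2}$. For a unit vector $\mathbf a$, Bessel's inequality gives

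$$\|\mathbf C_i^{\mathsf T}\mathbf a\|^2\le\mathrm E[(\mathbf a^{\mathsf T}\mathbf u_i)^2\mid\mathbf X].$$

A further subsequence of $\mathbf C_i$ therefore converges weakly in mean square to some $\mathbf C$, and $\mathrm E[\mathbf C\mathbf X]=\mathbf J_\infty^{1/2}$.

By Pinsker's inequality, the law of $(\mathbf X,\mathbf u_i)$ approaches the product of its marginals in total variation. For every event $\mathcal A$ determined by $\mathbf X$, weak lower semicontinuity and uniform integrability now give

$$\mathrm E[\|\mathbf C^{\mathsf T}\mathbf a\|^2 1_{\mathcal A}]\le\liminf_i\mathrm E[(\mathbf a^{\mathsf T}\mathbf u_i)^21_{\mathcal A}]=\Pr(\mathcal A).$$

Using a countable dense set of vectors $\mathbf a$, we get $\|\mathbf C\|\le1$ almost surely. Hence $V^\star\le\operatorname{tr}\mathbf J_\infty^{-1}\le V$. ∎

### B. The Logarithmic Regime

A bound for a single message cannot give the logarithmic law directly. If the remaining uncertainty about $\mathbf w$ is concentrated near a line, an agent can reduce it at almost no leakage. The next lemma accounts for such states through the information gained about a random projection of $\mathbf w$.

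**Lemma 3:** Let $\mathbf w$ be random and independent of the i.i.d. regressors. Replace (1) by any model with conditionally independent agents in which the law of $\mathbf y_k$ given $(\mathbf X_k,\mathbf w)$ depends only on $(\mathbf X_k,\mathbf X_k\mathbf w)$. Suppose $|\log\Lambda_k(\mathbf w)|\le\epsilon$ for all data and all $\mathbf w$ in the support of the prior. Let $\mathbf X'$ be an independent copy of $\mathbf X$, and put $\zeta=\epsilon^{1/3}$. For each $\beta\ge1$ there is $c=c(\beta)$ such that, if $\epsilon\le1/c$, every protocol satisfies

$$(1+c\zeta)\,I(\mathbf X_{1:K};\Pi\mid\mathbf w)\ge(2\beta-1-c\zeta)\,I(\mathbf w;\Pi)-\beta^2I(\mathbf X'\mathbf w;\Pi\mid\mathbf X'). \tag{12}$$

*Proof:* Implied constants in this proof depend only on $\beta$. In Steps 1–3, fix $t$ and condition on the history $\Pi_{t-1}$. Write $k$ for the speaker, $(\mathbf X,\mathbf y)$ for its data, $Z$ for its message and $\pi$ for the posterior law of $\mathbf w$.

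*Step 1: The posterior.* By Lemma 1, the law of $Z$ given $\mathbf w$ has density $G_{k,t}(\mathbf w)/G_{k,t-1}(\mathbf w)\in[e^{-2\epsilon},e^{2\epsilon}]$ relative to its law under $\mathbf w=\mathbf 0$. Its density relative to the marginal law of $Z$ is therefore $1+g(Z,\mathbf w)$, where

$$|g|=O(\epsilon),\qquad \int g(z,\mathbf w)\,\pi(d\mathbf w)=0 .$$

Let $\mu_0$ be the posterior law of the speaker's data under $\mathbf w=\mathbf 0$. The posterior law of $(\mathbf w,\mathbf X,\mathbf y)$ is

$$\pi(d\mathbf w)\,\mu_0(d\mathbf X,d\mathbf y)\,\Lambda_k(\mathbf w)/G_{k,t-1}(\mathbf w).$$

This has two consequences. First, the law $\pi_{\mathbf X}$ of $\mathbf w$ given $\mathbf X$ has density $1+O(\epsilon)$ relative to $\pi$. Second, $\Lambda_k$ depends on $\mathbf w$ only through $\mathbf X\mathbf w$, so $Z$ is independent of $\mathbf w$ given $(\mathbf X,\mathbf X\mathbf w)$.

*Step 2: A test function.* For each fixed $z$, let $\bar g(z,\mathbf X,\mathbf w)$ be the conditional expectation of $g(z,\mathbf w)$ given $(\mathbf X,\mathbf X\mathbf w)$. Let $\langle\cdot\rangle$ denote expectation under the product of the laws of $Z$ and $(\mathbf X,\mathbf w)$. Put

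$$a=\langle g^2\rangle,\qquad \bar a=\langle\bar g^2\rangle=\langle g\bar g\rangle\le a .$$

Let $P$ be the true law of $(Z,\mathbf X,\mathbf w)$, and let $\tilde P$ have density $1+g$ relative to the product law. Under $\tilde P$, $Z$ and $\mathbf X$ are independent given $\mathbf w$, so $I(Z;\mathbf X\mid\mathbf w)=D(P\|\tilde P)$. We have

$$\mathrm E_Pg=\mathrm E_{\tilde P}g=a,\qquad \mathrm E_P\bar g=a,\qquad \mathrm E_{\tilde P}\bar g=\bar a .$$

The middle identity uses the conditional independence from Step 1.

Apply the inequality $D(P\|\tilde P)\ge\mathrm E_P\phi-\mathrm E_{\tilde P}(e^\phi-1)$ to $\phi=\beta\bar g-g$. Since $|\phi|=O(\epsilon)$ and $\langle\phi^2\rangle=(\beta^2-2\beta)\bar a+a$,

$$I(Z;\mathbf X\mid\mathbf w)\ge\beta(a-\bar a)-\tfrac12(1+O(\epsilon))\langle\phi^2\rangle=\big(\beta-\tfrac12\big)a-\tfrac12\beta^2\bar a-O(\epsilon a). \tag{13}$$

*Step 3: Conversion to mutual information.* Expanding $(1+g)\log(1+g)$ gives $I(Z;\mathbf w)=(1+O(\epsilon))a/2$. For a fixed matrix $\mathbf A$, let $f(\mathbf A)\in[0,a]$ be the squared $L^2(\pi)$ norm of $\mathrm E_\pi[g(z,\mathbf w)\mid\mathbf A\mathbf w]$, averaged over the law of $Z$. The same expansion gives $I(Z;\mathbf A\mathbf w)=(1+O(\epsilon))f(\mathbf A)/2$.

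The squared norm of this conditional expectation equals

$$\int g^2\,d\pi-\min_\psi\int\big(g-\psi(\mathbf A\mathbf w)\big)^2d\pi .$$

Both terms change by a factor $1+O(\epsilon)$ when $\pi$ is replaced by $\pi_{\mathbf X}$. Hence $\bar a=\mathrm Ef(\mathbf X)+O(\epsilon a)$, where $\mathbf X$ has its posterior law.

Let $\Delta_{k,t-1}$ be the total variation distance between this posterior law and the prior law of $\mathbf X_k$. Then $\bar a\le\mathrm Ef(\mathbf X')+a(\Delta_{k,t-1}+O(\epsilon))$. Writing $i_t=I(Z;\mathbf w)$ for the value at the given history, (13) becomes

$$I(Z;\mathbf X\mid\mathbf w)\ge(2\beta-1)i_t-\beta^2I(Z;\mathbf X'\mathbf w\mid\mathbf X')-O\big((\epsilon+\Delta_{k,t-1})\,i_t\big).$$

Average over histories and sum over $t$. By the chain rule, (12) follows once we show

$$\mathrm E\sum_t\Delta_{k_t,t-1}\,i_t\le\zeta I(\mathbf w;\Pi)+\zeta I(\mathbf X_{1:K};\Pi\mid\mathbf w). \tag{14}$$

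*Step 4: Agents that have already leaked.* The steps with $\Delta_{k_t,t-1}\le\zeta$ contribute at most $\zeta I(\mathbf w;\Pi)$. Let $\sigma_k$ be the first $t$ with $\Delta_{k,t}>\zeta$. Every other step has $t>\sigma_{k_t}$.

Mutual information is at most the mean divergence from any reference law. Taking as reference the law of the message under $\mathbf w=\mathbf 0$ gives

$$i_t\le\mathrm E\Big[\log\frac{G_{k_t,t}(\mathbf w)}{G_{k_t,t-1}(\mathbf w)}\,\Big|\,\Pi_{t-1}\Big].$$

Because $G_{k,t}$ changes only when $k$ speaks, the sum for each agent telescopes:

$$\mathrm E\sum_{t>\sigma_k,\ k_t=k}i_t\le\mathrm E\Big[1\{\sigma_k\le T\}\log\frac{G_{k,T}(\mathbf w)}{G_{k,\sigma_k}(\mathbf w)}\Big]\le2\epsilon\Pr\{\sigma_k\le T\}.$$

By convexity, $\Delta_{k,t}^2$ is a submartingale. Doob's and Pinsker's inequalities, and the independence of $\mathbf X_k$ and $\mathbf w$, give

$$\Pr\{\sigma_k\le T\}\le\frac{I(\mathbf X_k;\Pi)}{2\zeta^2}\le\frac{I(\mathbf X_k;\Pi\mid\mathbf w)}{2\zeta^2}.$$

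Summing over $k$ with Lemma 1, and using $\epsilon/\zeta^2=\zeta$, proves (14). ∎

**Theorem 3:** Let A1 and A2 hold, with $n<L$, and let $0<\alpha\le1$. Every sequence of protocols with $\mathcal D=O(K^{-\alpha})$ satisfies

$$\mathcal L\ge\Big(\alpha\,\frac{L(L-n)}{2n}-o(1)\Big)\log K .$$

Consequently, $\mathcal L_K(V)/\log K\to L(L-n)/(2n)$ for every $V>V^\star$.

*Proof:* *Reduction to bounded likelihood ratios.* Put $A=(\log K)^2$ and $\rho=(\log K)^{-5}$, and let $\mathbf w$ be uniform on the ball of radius $\rho$. Replace $\mathbf y_k$ by an erasure symbol whenever $\|\mathbf X_k\|>A$ or $\|\mathbf y_k\|>A$. There are three cases for the likelihood ratio.

- If $\|\mathbf X_k\|>A$, it equals one.
- For unerased data, $|\log\Lambda_k|\le\|\mathbf y_k\|\|\mathbf X_k\mathbf w\|+\|\mathbf X_k\mathbf w\|^2/2=O(A^2\rho)$.
- Otherwise, it lies between the two values $\Pr\{\|\boldsymbol\nu\|>A\pm A\rho\}/\Pr\{\|\boldsymbol\nu\|>A\}$. The hazard rate of $\|\boldsymbol\nu\|$ is $O(A)$ on this range, so again $|\log\Lambda_k|=O(A^2\rho)$.

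Thus the erased model satisfies Lemma 3 with $\epsilon=O(1/\log K)$.

Modify the protocol as follows. All agents first announce their erasure flags $\Phi$. If there is no erasure, they run the original protocol. Otherwise they stop and output $\mathbf 0$. By A1, each erasure has probability $o(K^{-3})$, so $H(\Phi\mid\mathbf w)=o(1)$ and the MSD remains $O(K^{-\alpha})$. The new transcript $\Pi'$ can be realized as a function of $(\Phi,\Pi)$, which gives

$$I(\mathbf X_{1:K};\Pi'\mid\mathbf w)\le I(\mathbf X_{1:K};\Pi\mid\mathbf w)+2H(\Phi\mid\mathbf w)\le\mathcal L+o(1). \tag{15}$$

*The projection term.* Let $\beta=L/n$ and $\tilde{\mathbf w}=\mathbf F^{-1}\mathbf w$. Let $\mathbf O$ have orthonormal rows spanning the row space of $\mathbf X'\mathbf F$. By (6), $\beta\,\mathrm E[\mathbf O^{\mathsf T}\mathbf O]=\mathbf I$.

Each posterior law of $\tilde{\mathbf w}$ has bounded density and bounded support. For such a law, the mean over $\mathbf O$ of the bounded vector $(\mathbf O^{\mathsf T}\mathbf O,h(\mathbf O\tilde{\mathbf w}))$ is a finite convex combination of its values. So (7) applies, and averaging over transcripts gives

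$$h(\mathbf O\tilde{\mathbf w}\mid\mathbf O,\Pi')\ge h(\tilde{\mathbf w}\mid\Pi')/\beta .$$

Under the prior, $c_0=h(\mathbf O\tilde{\mathbf w}\mid\mathbf O)-h(\tilde{\mathbf w})/\beta$ is finite. It does not depend on $\rho$, since both terms scale as $n\log\rho$. Subtracting,

$$I(\mathbf X'\mathbf w;\Pi'\mid\mathbf X')\le I(\mathbf w;\Pi')/\beta+c_0 .$$

Substituting this into (12) yields

$$(1+o(1))\,I(\mathbf X_{1:K};\Pi'\mid\mathbf w)\ge\Big(\frac Ln-1-o(1)\Big)I(\mathbf w;\Pi')-O(1). \tag{16}$$

*The information learned.* The Gaussian maximum-entropy bound on the estimation error gives

$$I(\mathbf w;\Pi')\ge\frac L2\log(\rho^2K^\alpha)-O(1)=\frac{\alpha L}2\log K-O(\log\log K).$$

Combining this with (15) and (16) proves the lower bound. Theorem 1 supplies the matching upper bound. ∎

*Remark 1:* For $\alpha=1$, the bound does not rely on the adversary knowing $\mathbf w$. Under the prior above, $I(\mathbf w;\Pi\mid\mathbf X_{1:K})\le\frac L2\log(K\rho^2)+O(1)$ by the Gaussian channel bound, while $I(\mathbf w;\Pi)\ge\frac L2\log(K\rho^2)-O(1)$. The identity

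$$I(\mathbf X_{1:K};\Pi)=I(\mathbf X_{1:K};\Pi\mid\mathbf w)+I(\mathbf w;\Pi)-I(\mathbf w;\Pi\mid\mathbf X_{1:K})$$

shows that the unconditional leakage is smaller by at most a constant.

### C. Partial Sharing and Communication Budgets

Let $N_{n,d}$ be the expected nuclear norm of an $n\times d$ matrix with i.i.d. standard normal entries. For $1\le L'\le L$, define

$$V(L')=L^2L'/N_{n,L'}^2 .$$

A protocol has *budget* $B$ if its messages are discrete and $H_{\mathbf w}(\Pi\mid Z_0)\le KB$ for every $\mathbf w$.

**Theorem 4:** Let the regressors in (1) have i.i.d. standard normal entries, so that $V_0=L/n$.

(a) The threshold is $V^\star=V(L)=L^3/N_{n,L}^2$, and $\max\{1,L/n\}\le V^\star/V_0\le1+(L+1)/n$.

(b) For every $V>V(L')$, the conclusions of Theorem 1 hold with at most $L'$ entries per agent. If $n\le L$, then $V(L')\le\big(1+(n+1)/L'\big)V^\star$.

(c) If a sequence of protocols has budget $B>0$, leakage $o(K)$ and $\mathcal D\le V/K$, then

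$$V\ge\frac{L^2}{n\min\{2B,n,L\}} .$$

Conversely, an absolute constant times this value is achievable with budget $B$ and leakage $O(\log K)$.

*Proof:* An $n\times d$ standard normal matrix has singular values $s_i$ with $\mathrm E\sum s_i^2=nd$ and $\mathrm E\sum s_i^4=nd(n+d+1)$. Hölder's and the Cauchy–Schwarz inequalities give

$$\frac{(nd)^2}{n+d+1}\le N_{n,d}^2\le nd\min\{n,d\}. \tag{17}$$

*Parts (a) and (b).* Any $\mathbf H$ in (4) has $\|\mathbf H\|_*\le\mathrm E\|\mathbf X\|_*=N_{n,L}$. By convexity, $\operatorname{tr}(\mathbf H^{\mathsf T}\mathbf H)^{-1}\ge L^3/\|\mathbf H\|_*^2$. Hence $V^\star\ge V(L)$.

Let $\mathbf S_\theta\in\mathbb R^{L'\times L}$ select a uniformly shifted cyclic window of $L'$ coordinates, and let $\mathbf C_\theta$ be the polar factor of $\mathbf S_\theta\mathbf X^{\mathsf T}$. The unselected columns of $\mathbf X$ are centered and independent of $\mathbf C_\theta$. On the selected columns, rotational invariance applies. Therefore

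$$\mathbf H_\theta=\frac{N_{n,L'}}{L'}\,\mathbf S_\theta,\qquad \mathbf J=\frac{N_{n,L'}^2}{LL'}\,\mathbf I,\qquad U=V(L').$$

Taking $L'=L$ and $\mathbf S_\theta=\mathbf I$ proves $V^\star=V(L)$. Theorem 1 gives the first claim of (b). The remaining inequalities follow from (17).

*Part (c), lower bound.* Take $Z$ from (11), and put $\mathbf u=\mathbf J_Z^{-1/2}\mathbf m$ and $\hat{\boldsymbol\nu}=\mathrm E[\boldsymbol\nu\mid\mathbf X,Z]$. Independence across agents and the budget give $I(\mathbf X,\boldsymbol\nu;Z)\le B$. By (3) and Jensen's inequality, $\mathrm E\|\hat{\boldsymbol\nu}\|^2\le\min\{2B,n\}$.

Since $I(\mathbf X;Z)\to0$, Pinsker's inequality and uniform integrability give $\mathrm E\|\mathbf X\mathbf u\|^2\to nL$. Thus

$$\big(\operatorname{tr}\mathbf J_Z^{1/2}\big)^2=\big(\mathrm E[(\mathbf X\mathbf u)^{\mathsf T}\hat{\boldsymbol\nu}]\big)^2\le(nL+o(1))\min\{2B,n\}.$$

The bound follows from $\operatorname{tr}\mathbf J_Z^{-1}\ge L^3/(\operatorname{tr}\mathbf J_Z^{1/2})^2$, (11) and $V\ge V_0$.

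*Part (c), upper bound.* Quantize each shared entry to an integer with public subtractive dither [18]. The reconstruction error is independent of the entry, centered, and has variance $1/12$. Quantization is a postprocessing, so Lemma 2 holds with $U$ replaced by $13U/12$.

With $\mathbf F=\mathbf I$, $\tau\le1/4$ and $K$ large, every entry shared in Theorem 1 has second moment at most $2$. Each integer therefore has entropy at most an absolute constant $c_1$.

If $B\ge c_1$, take $L'=\min\{n,L,\lfloor B/c_1\rfloor\}$. By (17), $V(L')\le3L^2/(nL')$, so $V=4L^2/(nL')$ is achievable. If $B<c_1$, take $L'=1$ and use only $\lfloor KB/c_1\rfloor$ agents. ∎

*Remark 2:* For $n=1$, the design in (b) shares $L'$ entries of an LMS update whose selected regressor is scaled to unit length, with noise added in the orthogonal directions. For $L'=1$, it is a sign-regressor LMS entry with no added noise.

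## VI. Numerical Examples

The following values are evaluations of the formulas above, not simulations. We take white Gaussian regressors with $L=32$, the filter length used in [1]. For $n=1$, we have $V_0=32$ and $N_{1,d}=\sqrt2\,\Gamma((d+1)/2)/\Gamma(d/2)$.

| Shared entries $L'$ | 1 | 2 | 8 | 32 |
|---|---|---|---|---|
| $V(L')$ | 1608 | 1304 | 1090 | 1040 |
| Loss relative to $V^\star$ (dB) | 1.89 | 0.98 | 0.20 | 0 |

Sharing a quarter of the entries costs $0.2$ dB, and sharing a single entry costs less than $2$ dB. In every column, the least leakage for $V>V(L')$ is $(496+o(1))\log K$.

Longer local records help on both counts. The leakage coefficient falls to $48$ at $n=8$ and to $16$ at $n=16$, and the leakage is bounded from $n=32$ onward. The accuracy penalty $V^\star/V_0$ is at most $1+33/n$.

## VII. Conclusions

For linear learning with public messages, Gaussian noise of known variance and regressors satisfying A1 and A2, we determined the accuracy threshold that separates linear from sublinear regressor leakage as the network grows. We found the exact leading term of the leakage below the threshold, and above it when $n<L$. For $n\ge L$ and under A3, the leakage above the threshold is bounded. For white Gaussian regressors and $n<L$, a number of shared entries proportional to $n$ comes within any fixed factor greater than one of the threshold, whatever the value of $L$, with no first-order loss of privacy. The order of the leakage at $V=V^\star$, and the corresponding limits under an unknown noise law, remain open.
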